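# Why Ask the Largest Cluster First? On the Optimal Cost Distribution of Active Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

Active clustering recovers an unknown partition by asking whether pairs of items belong together. Existing optimality results concern the worst case or the mean under a particular prior, whereas a labeling budget depends on the whole distribution of the number of queries. We study the rule that compares each new item with the current clusters from largest to smallest. For every sample size and every finitely exchangeable prior, we prove that this rule minimizes the expectation of every nondecreasing convex function of the query count if and only if the prior is balance-averse. The rule uses no knowledge of the prior, and its competitors may be randomized and tailored to the prior. For arbitrary cluster sizes in random order, we show that its mean cost is within a factor of four of the optimum, and within a factor of $1+o(1)$ when there are $o(\sqrt n)$ clusters. The proofs represent decision trees by polynomials on an arrangement of lines.

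## 1. Introduction

Pairwise questions are a common way to collect training labels and to resolve entities, since an annotator can compare two records without knowing the list of classes (Vesdapunt et al., 2014; Lutz et al., 2021). The learner selects pairs adaptively and stops when the answers determine the partition. The worst case is well understood: $n$ items forming an unknown number $k$ of clusters require exactly $nk-\binom{k+1}{2}$ queries (Reyzin & Srivastava, 2007; Liu & Mukherjee, 2022). Recent work treats limited adaptivity (Black et al., 2025; Chakrabarty et al., 2026) and unreliable answers (DePavia et al., 2023; Teo et al., 2026).

Less is known when the partition is random. Devanny et al. (2016) gave upper bounds on the mean and the tail of the cost for independent labels, using the round-robin algorithm of Jayapaul et al. (2015). The closest work to ours is Lutz et al. (2021). They characterized the algorithms of minimum mean cost for a uniformly random partition. For independent labels, they conjectured that the mean is minimized by the *clique algorithm*, which tries the largest cluster first. These results leave three questions.

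First, is there an algorithm with an optimal *cost distribution*? A user who pays per query cares about the mean, one who pays for overruns cares about the excess over a budget, and a cautious user cares about the maximum. These objectives could call for different algorithms. The mean is a sum of contributions from pairs of clusters, but the other objectives depend on how an algorithm correlates those contributions.

Second, for *which priors* is the largest cluster the right place to start? Models for entity resolution are often exchangeable only at a fixed sample size (Betancourt et al., 2022). They need not be mixtures of independent labels, so an argument that conditions on class frequencies does not cover them.

Finally, how much is lost when the prior is of the *wrong kind*, for example when all clusters are known to have equal size?

**Scope and Contributions.** We consider exact answers and algorithms that are correct on every partition. First, we prove that largest-first is optimal in the increasing convex order exactly when the prior is balance-averse (Theorem 3.1). One algorithm then minimizes the mean, all higher moments, all expected overruns and the maximum. The conjecture of Lutz et al. is the special case of linear loss and independent labels. Second, we show that the number of negative answers stays optimal against algorithms that may test arbitrarily many pairs in one query. Third, we show that the convex order cannot be replaced by the usual stochastic order. Finally, we bound the loss of largest-first for every vector of cluster sizes (Theorem 4.1).

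## 2. Backgrounds

### 2.1. Notations

Write $\mathcal P_n$ for the set of partitions of $[n]=\{1,\dots,n\}$, where $n\ge2$, and $\mathcal P_n^k$ for those with $k$ clusters. A *split* of a set is a partition into two nonempty sides. The unknown partition is $\Pi$, and $K=|\Pi|$. We put $a^+=\max(a,0)$. The *increasing convex order* $Y\le_{\rm icx}Y'$ means that $\mathbb E\varphi(Y)\le\mathbb E\varphi(Y')$ for all nondecreasing convex $\varphi$.

### 2.2. Active Clustering Algorithms

A query $\{i,j\}$ is answered *yes* if $i$ and $j$ share a cluster and *no* otherwise. A deterministic *algorithm* is a finite decision tree of queries that identifies every $\pi\in\mathcal P_n$. A randomized algorithm draws such a tree independently of $\Pi$. Thus the prior may guide the choice of queries, but the output must be verified.

Let $Q_A(\pi)$ be the number of queries made by $A$ on $\pi$, and let $N_A(\pi)$ be the number answered no. We omit the argument when it is $\Pi$. The yes answers must connect each cluster, since otherwise their connected components form a second partition consistent with all answers. Hence
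$$Q_A(\pi)\ge N_A(\pi)+n-|\pi|. \tag{1}$$

We also consider a stronger oracle. A *batch query* is a nonempty set of pairs, and it is answered yes if every one of these pairs lies within a cluster. A *batch algorithm* is defined as above with batch queries. Every algorithm is a batch algorithm.

**Definition 2.1** (Largest-first). The algorithm $L$ processes items $1,\dots,n$ in order. It sorts the current clusters by decreasing size, breaking ties in favor of the older cluster. It compares the new item with the first element of each cluster in turn until the answer is yes. If every answer is no, the item starts a new cluster.

For $L$, equality holds in (1).

### 2.3. Balance-averse Random Partitions

We assume throughout that the law of $\Pi$ is invariant under permutations of $[n]$. The probability of a partition is then a symmetric function $p(n_1,\dots,n_k)$ of its cluster sizes (Pitman, 2006). We assume no relation between different values of $n$.

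**Definition 2.2** (Lee & Sang, 2022). The prior is *balance-averse* if
$$p(a+1,b,\mathbf r)\ge p(a,b+1,\mathbf r) \tag{2}$$
whenever $a>b\ge1$ and $\mathbf r$ lists the remaining cluster sizes. It is *balance-seeking* if all these inequalities are reversed.

A *Gibbs partition* has $p(n_1,\dots,n_k)=V_{n,k}\prod_jW_{n_j}$. Lee and Sang (2022, Theorems 3.2 and 3.5) show that Gibbs partitions with log-convex weights, meaning $W_s^2\le W_{s-1}W_{s+1}$ for $s\ge2$, are balance-averse, as are their mixtures.

## 3. Optimality of Largest-first and Related Properties

### 3.1. Why Ask the Largest Cluster First?

Condition (2) says that a larger cluster is the better guess for the last item. Our main theorem shows that this condition on one step suffices for optimality among all decision trees. The proofs for this section are in Appendices A and B.

**Theorem 3.1.** *For a finitely exchangeable random partition of $[n]$, the following are equivalent.*

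- *(a) The prior is balance-averse.*
- *(b) $\mathbb EQ_L\le\mathbb EQ_A$ for every algorithm $A$.*
- *(c) $Q_L\le_{\rm icx}Q_A$ for every algorithm $A$.*
- *(d) For every batch algorithm $A$ and every $k$ with $\mathbb P(K=k)>0$, we have $N_L\le_{\rm icx}N_A$ conditionally on $K=k$.*

By (d), testing many proposed links at once cannot reduce any increasing convex risk of the number of rejected proposals.

The theorem rests on a statement that involves no prior. Call $\mathcal F\subseteq\mathcal P_n^k$ *closed* if it is preserved by the following operation: take two clusters of a partition and replace them by any split of their union whose smaller side is no larger than before.

**Theorem 3.2.** *Let $\mathcal F\subseteq\mathcal P_n^k$ be closed. For every deterministic batch algorithm $A$ and every nondecreasing convex $\varphi$,*
$$\sum_{\pi\in\mathcal F}\varphi(N_L(\pi))\le\sum_{\pi\in\mathcal F}\varphi(N_A(\pi)).$$

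To prove it, we represent each partition by a line in $\mathbb R^n$, so that all ways of splitting a given cluster give lines through a common point. Multiplying the linear forms of the rejected queries gives a triangular system of polynomials on these lines. We then count dimensions twice. A count at the intersection points shows that $L$ has the least possible total degree. A count of low-degree polynomials shows that its degrees are spread as evenly as possible.

**Remark.** The triangular criterion for linear independence is standard (Babai & Frankl, 1992). Our Lemma A.1 uses bracket matching in the manner of Greene and Kleitman (1976). It is a relative of the Gröbner basis results of Hegedűs and Rónyai (2003), and of the Haiman–Woo theorem on Specht ideals as proved by Murai et al. (2022). The degree comparison is an elementary instance of the majorization principle for filtered vector bundles (Shatz, 1977). We prove directly everything that we need from these ideas.

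### 3.2. Priors and Risk Criteria

**Corollary 3.3.** *All statements of Theorem 3.1 hold for*

- *partitions generated by independent labels from a fixed or random discrete distribution, including Dirichlet process and Pitman–Yor partitions;*
- *Gibbs partitions with log-convex weights, and mixtures of them.*

*Conversely, consider a Gibbs family with positive $W$ and with $V_{n,2}>0$ for all $n\ge2$. If $L$ minimizes the mean cost for every $n$, then $W$ is log-convex.*

The first item, with $\varphi(x)=x$, gives the conjecture of Lutz et al. (2021) at every finite $n$. The second includes the microclustering models of Betancourt et al. (2022) with negative binomial cluster sizes.

**Corollary 3.4.** *Under a balance-averse prior, $L$ simultaneously minimizes $\mathbb EQ^r$ for all $r\ge1$, $\mathbb Ee^{\lambda Q}$ for all $\lambda>0$, $\mathbb E(Q-w)^+$ for all $w$, and the essential supremum of $Q$. It has the least variance among algorithms of minimum mean cost. Moreover, for every algorithm $A$ and integer budget $w\ge0$,*
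$$\mathbb P(Q_L>w)\le\binom n2\,\mathbb P(Q_A>w). \tag{3}$$

By (3), along any sequence of budgets, no algorithm has a better exponential rate in $n$ for the probability of running out of queries.

**Examples.** Take the uniform prior on $\mathcal P_n^k$. The largest value of $Q_L$ is $\binom k2+k(n-k)=nk-\binom{k+1}2$, so the known worst-case bound is one extreme of Corollary 3.4. For the exponential criteria, set $G_{n,k}(z)=\sum_{\pi\in\mathcal P_n^k}z^{N_L(\pi)}$. Conditioning on the last item gives
$$G_{n,k}=z^{k-1}G_{n-1,k-1}+(1+z+\dots+z^{k-1})G_{n-1,k}.$$
For each $z\ge1$, this polynomial is the exact minimum of $\sum_{\pi\in\mathcal P_n^k}z^{N_A(\pi)}$ over batch algorithms.

Convexity cannot be dropped. Take the uniform prior on $\mathcal P_4^3$, whose six partitions each contain one pair. The costs of $L$ are $4,4,4,5,5,6$. Another algorithm asks $12,34,13,24,14,23$ in this order, skipping answers already implied. Its costs are $4,4,4,4,6,6$, so it finishes within four queries more often than $L$. An algorithm stochastically no larger than both would have a smaller mean than $L$, contradicting Theorem 3.1. Hence this prior has no stochastically optimal algorithm.

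### 3.3. The Optimal Mean Cost

For $a\ge b\ge1$, define
$$\delta(a,b)=\binom{a+b}{b}^{-1}\sum_{h=0}^{b-1}\binom{a+b}{h},\qquad c(a,b)=b+\delta(a,b)-\tfrac12\mathbf 1\{a=b\}.$$

**Proposition 3.5.** *Conditionally on the cluster sizes $n_1\ge\dots\ge n_k$, the mean of $Q_L$ is*
$$n-k+\sum_{i<j}c(n_i,n_j).$$
*Furthermore, $b\le c(a,b)\le b+\sqrt b-\frac12$.*

For a balance-averse prior, averaging this formula over the sizes gives the exact Bayes cost. The two-cluster calculation is a variant of card guessing with feedback (Diaconis & Graham, 1981).

## 4. Beyond Balance-averse Random Partition Models

### 4.1. Arbitrary Cluster Sizes

Outside the balance-averse class, Theorem 3.1 says that $L$ can be improved. The next result limits the improvement, even for a competitor that is told all cluster sizes. Its proof is in Appendix A.

**Theorem 4.1.** *Let $\Pi$ be uniform among the partitions with cluster sizes $n_1\ge\dots\ge n_k$. Every algorithm $A$ satisfies*
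$$\mathbb EQ_A\ge n-k+\sum_{j=2}^k(j-1)\max\{1,\;n_j-\sqrt{n_j}\}. \tag{4}$$
*Consequently,*
$$\mathbb EQ_L\le4\,\mathbb EQ_A,\qquad \mathbb EQ_L-\mathbb EQ_A\le2\sum_{j=2}^k(j-1)\sqrt{n_j}\le k\sqrt{2\,\mathbb EQ_L}.$$

Every exchangeable prior is a mixture of these uniform laws, so the factor four holds for all of them. Since $\mathbb EQ_L\ge n-1$, the ratio to the optimum tends to one when $k=o(\sqrt n)$. It also tends to one when $n_k\to\infty$. For comparison, the round-robin guarantee is $2b$ comparisons between two clusters of sizes $a\ge b$ (Jayapaul et al., 2015; Devanny et al., 2016). In random order, our upper and lower bounds are both $b+O(\sqrt b)$.

### 4.2. Balance-seeking Priors

One might expect the rule that tries the smallest cluster first to be optimal for balance-seeking priors. This is false already for the mean.

Let $\Pi$ be uniform among the partitions of $[6]$ with sizes $(3,3)$. Suppose that $\{1,2\}$ is answered yes, which leaves four candidates for the third member of that cluster. Smallest-first receives one no if this member is $3$, and two if it is $4$. Over the cases $5$ and $6$ it receives three in total, however it breaks the tie. The sum is six.

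Instead, ask $\{3,4\}$. After a yes ask $\{1,5\}$, and after a no ask $\{1,3\}$. One candidate remains, and we verify it, asking all remaining pairs if the verification fails. The four cases now receive $1,2,1,1$ negative answers, with sum five. Both procedures receive four positive answers in each case.

## 5. Concluding Remarks

Balance-aversion is necessary and sufficient for largest-first to have the least mean cost, and under the same condition it is optimal for every increasing convex loss. Within this class, neither knowledge of the prior nor the choice among these losses changes which algorithm to run.

Two problems are not settled here. The first is to find an exactly optimal algorithm for balance-seeking priors, where Section 4.2 rules out the natural candidate. The second concerns algorithms that are promised at most $k$ clusters and may infer memberships by elimination. Theorem 3.2 still applies to them, because its proof uses correctness only on $\mathcal P_n^k\cup\mathcal P_n^{k-1}$. However, (1) can fail, so we obtain their optimal number of negative answers but not their optimal total cost.

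## References

Babai, L. and Frankl, P. *Linear Algebra Methods in Combinatorics*. University of Chicago, 1992.

Betancourt, B., Zanella, G., and Steorts, R. C. Random partition models for microclustering tasks. *Journal of the American Statistical Association*, 2022.

Black, H., Mazumdar, A., and Saha, B. Learning partitions with optimal query and round complexities. arXiv:2505.05009, 2025.

Chakrabarty, D., Dudeja, A., and Saulpic, D. Randomized algorithms for learning partitions with near optimal query complexity in constant rounds. arXiv:2608.02176, 2026.

DePavia, A. F., Medrano Martín del Campo, O., and Tani, E. Error-tolerant exact query learning of finite set partitions with same-cluster oracle. arXiv:2305.13402, 2023.

Devanny, W. E., Goodrich, M. T., and Jetviroj, K. Parallel equivalence class sorting: Algorithms, lower bounds, and distribution-based analysis. *SPAA*, 2016.

Diaconis, P. and Graham, R. The analysis of sequential experiments with feedback to subjects. *Annals of Statistics*, 1981.

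Greene, C. and Kleitman, D. J. Strong versions of Sperner's theorem. *Journal of Combinatorial Theory, Series A*, 1976.

Hegedűs, G. and Rónyai, L. Gröbner bases for complete uniform families. *Journal of Algebraic Combinatorics*, 2003.

Jayapaul, V., Munro, J. I., Raman, V., and Satti, S. R. Sorting and selection with equality comparisons. *WADS*, 2015.

Lee, C. J. and Sang, H. Why the rich get richer? On the balancedness of random partition models. *ICML*, 2022.

Liu, X. and Mukherjee, S. Tight query complexity bounds for learning graph partitions. *COLT*, 2022.

Lutz, Q., de Panafieu, É., Scott, A., and Stein, M. Active clustering for labeling training data. *NeurIPS*, 2021.

Murai, S., Ohsugi, H., and Yanagawa, K. A note on the reducedness and Gröbner bases of Specht ideals. *Communications in Algebra*, 2022.

Pitman, J. *Combinatorial Stochastic Processes*. Springer, 2006.

Reyzin, L. and Srivastava, N. Learning and verifying graphs using queries with a focus on edge counting. *ALT*, 2007.

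Shatz, S. S. The decomposition and specialization of algebraic families of vector bundles. *Compositio Mathematica*, 1977.

Teo, R. S. Y., Karthik, P. N., Vinayak, R. K., and Tan, V. Y. F. Almost asymptotically optimal active clustering through pairwise observations. arXiv:2602.05690, 2026.

Vesdapunt, N., Bellare, K., and Dalvi, N. Crowdsourcing algorithms for entity resolution. *Proceedings of the VLDB Endowment*, 2014.

---

Appendix A begins with a lemma on two clusters and then proves Theorem 3.2, Theorem 3.1, the two corollaries and Theorem 4.1. Appendix B proves Proposition 3.5, using only the notation and identity (5) of Section A.1.

## A. Proofs of Theorems

### A.1. A Lemma on Two Clusters

Let $\{B,B'\}$ be a split of $S\subseteq[n]$, and put $o=\min S$. For $i\in S\setminus\{o\}$, the *leading side* at $i$ is the side with more elements smaller than $i$, with ties going to the side of $o$. Let $D(B,B')$ be the set of those $i$ that are not on their leading side, and let $d(B,B')=|D(B,B')|$.

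If $B$ and $B'$ are clusters of $\pi$, then $L$ compares a new item $i\in S$ with the opposite side exactly when $i\in D(B,B')$. Therefore
$$N_L(\pi)=\sum_{\{B,B'\}\subseteq\pi}d(B,B'). \tag{5}$$

Given any $D\subseteq S\setminus\{o\}$, we can reconstruct the two sides by placing the elements in increasing order. All elements land on one side exactly when $D$ is empty. So $\{B,B'\}\mapsto D(B,B')$ is a bijection from the splits of $S$ to the nonempty subsets of $S\setminus\{o\}$. In particular, $1\le d\le n-1$.

Encode a split by the indicator $y\in\{0,1\}^S$ of the side not containing $o$, so that $y_o=0$. Let $\mathcal S_s$ be the set of splits whose smaller side has at most $s$ elements.

**Lemma A.1.** *The polynomials in $y$ of degree at most $j$ without constant term define a space of functions on $\mathcal S_s$ of dimension at most*
$$\#\{\{B,B'\}\in\mathcal S_s:\ d(B,B')\le j\}.$$

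*Proof.* Fix a nonempty $D\subseteq S\setminus\{o\}$ and build its split in increasing order. We assign to each $i\in D$ a partner $i^*\in S$ with $i^*<i$.

If the sides are tied when $i$ arrives, set $i^*=o$. Otherwise $i$ joins the strictly smaller side. In that case, let $i^*$ be an earlier unmatched element of the larger side, and declare $i$ and $i^*$ matched.

Such an element exists. By induction, the number of matched pairs always equals the size of the smaller side, and each pair has one element on each side. At the end, the matched pairs are disjoint and their number is the size of the smaller side.

Set
$$g_D=\prod_{i\in D}(y_i-y_{i^*}),\qquad y^D=\prod_{i\in D}y_i.$$
Expand $g_D$ using $y_o=0$ and $y_i^2=y_i$. The result is $y^D$ plus a linear combination of monomials $y^{D'}$ with $1\le|D'|\le|D|$ and $\sum_{i\in D'}i<\sum_{i\in D}i$. By induction on this sum, the $g_D$ with $1\le|D|\le j$ span all the functions in the statement.

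If $g_D$ is nonzero at a split, that split separates every matched pair of $D$. When the split encoded by $D$ is outside $\mathcal S_s$, there are more than $s$ such pairs, so $g_D$ vanishes on $\mathcal S_s$. Discarding these $g_D$ leaves a spanning set of the stated size. ∎

### A.2. Proof of Theorem 3.2

For $k=1$ we have $N_L=0$, so assume $2\le k\le n$. Throughout, $\tau$ denotes an element of $\mathcal P_n^{k-1}$. Write $\pi\to\tau$ if $\tau$ is obtained by merging two clusters $B,B'$ of $\pi$, and in that case put $d(\pi,\tau)=d(B,B')$.

**The lines.** For a partition $\rho$, let $X_\rho\subseteq\mathbb R^n$ be the space of vectors that are constant on each cluster. Its dimension is $|\rho|$. Choose a linear map $\Lambda:\mathbb R^n\to\mathbb R^k$, then $v\in\mathbb R^k$, and then $u\in\mathbb R^k$, such that

- (G1) $\Lambda$ is bijective on $X_\pi$ for every $\pi\in\mathcal P_n^k$;
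- (G2) $v\notin\Lambda X_\tau$ for every $\tau\in\mathcal P_n^{k-1}$;
- (G3) $u\notin\Lambda X_\omega+\mathbb Rv$ for every $\omega\in\mathcal P_n^{k-2}$.

The first condition excludes the zeros of finitely many nonzero determinants. The other two exclude finitely many proper subspaces, and (G3) is empty when $k=2$. So the choice is possible.

For $\pi\in\mathcal P_n^k$, let $x_\pi(t)$ be the unique point of $X_\pi$ with $\Lambda x_\pi(t)=u+tv$. This parametrizes a line whose direction $v_\pi\in X_\pi$ satisfies $\Lambda v_\pi=v$. By (G2), $v_\pi$ takes different values on different clusters of $\pi$.

Each $X_\tau$ lies in some $X_\pi$, so $\Lambda$ is injective on it. Thus $\Lambda X_\tau$ is a hyperplane not containing $v$, and there are unique $t_\tau\in\mathbb R$ and $z_\tau\in X_\tau$ with $\Lambda z_\tau=u+t_\tau v$. By (G3), $z_\tau$ takes different values on the $k-1$ clusters of $\tau$. In particular, the points $z_\tau$ are distinct. We obtain the following facts.

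- If $\pi\to\tau$, then $x_\pi(t_\tau)=z_\tau$.
- Otherwise $z_\tau\notin X_\pi$, so $z_\tau$ is not on the line of $\pi$.
- For fixed $\pi$, the times $t_\tau$ with $\pi\to\tau$ are distinct.

Define
$$M=\Big\{\big(f(x_\pi(t))\big)_{\pi\in\mathcal F}:\ f\in\mathbb R[x_1,\dots,x_n],\ f(z_\tau)=0\text{ for all }\tau\Big\}\subseteq\mathbb R[t]^{\mathcal F}.$$
The affine function $x\mapsto\langle v,\Lambda x-u\rangle/\|v\|^2$ equals $t$ on every line. Hence $M$ is an $\mathbb R[t]$-submodule. For an integer $w\ge0$, let $M_w$ consist of the vectors in $M$ whose entries all have degree less than $w$. Dimensions and codimensions are over $\mathbb R$.

**Polynomials of an algorithm.** To a batch query $H$, attach a linear form
$$\lambda_H(x)=\sum_{\{i,j\}\in H,\ i<j}\gamma_{ij}(x_i-x_j).$$
It vanishes on $X_\rho$ whenever $\rho$ answers yes. Choose the coefficients so that $\lambda_H(v_\pi)\ne0$ for every $\pi\in\mathcal P_n^k$ that answers no. This again excludes finitely many proper subspaces. For a single pair, take $x_i-x_j$.

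Let $g^A_\pi$ be the product of the $\lambda_H$ over the queries answered no when $A$ runs on $\pi$. Write $\rho\prec_A\pi$ if, at the query where the two runs separate, $\rho$ answers yes and $\pi$ answers no. This is the lexicographic order on answer strings, so it is a total order. For $\pi\in\mathcal F$:

- (i) $g^A_\pi$ has degree $N_A(\pi)$, and $g^A_\pi(x_\pi(t))$ is a nonzero polynomial;
- (ii) $g^A_\pi$ vanishes on $X_\rho$ whenever $\rho\prec_A\pi$;
- (iii) $g^A_\pi(z_\tau)=0$ whenever $\pi\to\tau$.

For (iii), any query answered yes by $\pi$ is answered yes by $\tau$. Hence $\tau\prec_A\pi$, and (ii) applies.

**Step 1: degrees attached to $A$.** For $\pi\in\mathcal F$, let $F_\pi$ be the submodule of $\mathbb R[t]^{\mathcal F}$ whose entries vanish at all $\rho\prec_A\pi$. The $\pi$-entries of the vectors in $M\cap F_\pi$ form an ideal $I_\pi$ of $\mathbb R[t]$.

For each $z_\tau$ off the line of $\pi$, choose an affine function equal to $1$ on that line and to $0$ at $z_\tau$. Multiply $g^A_\pi$ by all these functions. By (iii), the product vanishes at every $z_\tau$. By (ii), it gives a vector in $M\cap F_\pi$, and the $\pi$-entry of this vector is $g^A_\pi(x_\pi(t))$. By (i), $I_\pi$ is therefore generated by a nonzero polynomial of some degree $e_\pi$, with
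$$e_\pi\le N_A(\pi). \tag{6}$$

The chain of submodules $F_\pi$ induces a filtration of $\mathbb R[t]^{\mathcal F}/M$ with successive quotients $\mathbb R[t]/I_\pi$. It also induces a filtration of $M_w$, whose successive quotients embed in the spaces of elements of $I_\pi$ of degree less than $w$. Hence
$$\operatorname{codim}M=\sum_{\pi\in\mathcal F}e_\pi,\qquad \dim M_w\le\sum_{\pi\in\mathcal F}(w-e_\pi)^+. \tag{7}$$

**Step 2: low-degree vectors supplied by $L$.** When $L$ opens a cluster, it compares the new item with the first element of every older cluster. So $g^L_\pi$ contains the factor $x_i-x_j$ for every two of the $k$ first elements. Each $z_\tau$ takes only $k-1$ values, so $g^L_\pi(z_\tau)=0$ for every $\tau$.

It follows that the vectors
$$t^r\big(g^L_\pi(x_\rho(t))\big)_{\rho\in\mathcal F},\qquad \pi\in\mathcal F,\quad 0\le r<w-N_L(\pi),$$
belong to $M_w$. They are linearly independent. Indeed, in a nontrivial combination, take the $\prec_L$-first $\pi$ that occurs. The $\pi$-entry of the combination is nonzero by (i) and (ii). With (7), this gives
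$$\sum_{\pi\in\mathcal F}(w-N_L(\pi))^+\le\sum_{\pi\in\mathcal F}(w-e_\pi)^+. \tag{8}$$

**Step 3: constraints at the intersection points.** Put $\mathcal F_\tau=\{\pi\in\mathcal F:\pi\to\tau\}$. Consider the linear map
$$\mathcal T:\mathbb R[t]^{\mathcal F}\longrightarrow\bigoplus_\tau\bigoplus_{j=0}^{n-1}\mathbb R^{\mathcal F_\tau}$$
whose $(\tau,j,\pi)$-coordinate is the $j$th Taylor coefficient of the $\pi$-entry at $t_\tau$. For each $\pi$ the relevant times are distinct, so $\mathcal T$ is surjective by Hermite interpolation.

If $f(z_\tau)=0$, write $f(z_\tau+\xi)=\sum_{j\ge1}f_j(\xi)$ with $f_j$ homogeneous of degree $j$. For $\pi\in\mathcal F_\tau$,
$$f(x_\pi(t))=\sum_{j\ge1}f_j(v_\pi)(t-t_\tau)^j.$$
Thus $\mathcal T(M)\subseteq\bigoplus_{\tau,j}U_{\tau,j}$, where $U_{\tau,0}=\{0\}$ and, for $j\ge1$,
$$U_{\tau,j}=\{(h(v_\pi))_{\pi\in\mathcal F_\tau}:\ h\text{ homogeneous of degree }j\}.$$
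We claim that
$$\dim U_{\tau,j}\le\#\{\pi\in\mathcal F_\tau:\ d(\pi,\tau)\le j\}. \tag{9}$$

This is clear for $j=0$, so let $j\ge1$. All directions $v_\pi$ lie in $Z=\Lambda^{-1}(\mathbb Rv)$, and $Z\cap X_\tau=\{0\}$ by (G1) and (G2). The linear forms
$$y_i=x_i-x_{\min S},\qquad i\in S\in\tau,$$
have common kernel $X_\tau$, so their restrictions span the dual of $Z$. On $Z$, every homogeneous polynomial of degree $j$ is therefore a homogeneous polynomial of degree $j$ in $y$.

Group the partitions in $\mathcal F_\tau$ by the cluster $S\in\tau$ that they split. Since $\mathcal F$ is closed, the splits in a nonempty group form a set $\mathcal S_s$. If $\pi$ splits $S$ into $B\ni\min S$ and $B'$, then $y(v_\pi)=\kappa_\pi\mathbf 1_{B'}$ for some $\kappa_\pi\ne0$.

Project $U_{\tau,j}$ onto the coordinates of one group, and divide coordinate $\pi$ by $\kappa_\pi^j$. The image lies in the function space of Lemma A.1. Since $\dim U_{\tau,j}$ is at most the sum of the dimensions of these projections, (9) follows.

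By (7), the surjectivity of $\mathcal T$, (9) and (5),
$$\sum_{\pi\in\mathcal F}e_\pi\ \ge\ \sum_\tau\sum_{j=0}^{n-1}\big(|\mathcal F_\tau|-\dim U_{\tau,j}\big)\ \ge\ \sum_\tau\sum_{\pi\in\mathcal F_\tau}d(\pi,\tau)\ =\ \sum_{\pi\in\mathcal F}N_L(\pi). \tag{10}$$

**Step 4: convex losses.** Use the identity $(a-w)^+=a-w+(w-a)^+$. From (8), (10) and (6), for every integer $w\ge0$,
$$\sum_{\pi\in\mathcal F}(N_L(\pi)-w)^+\le\sum_{\pi\in\mathcal F}(e_\pi-w)^+\le\sum_{\pi\in\mathcal F}(N_A(\pi)-w)^+.$$
On the nonnegative integers, a nondecreasing convex function is a constant plus a nonnegative combination of the functions $a\mapsto(a-w)^+$. This proves the theorem. ∎

### A.3. Proof of Theorem 3.1

**(a) implies (d).** By conditioning on its randomness, assume that $A$ is deterministic. By (2) and exchangeability, the family
$$\mathcal F_\eta=\{\pi\in\mathcal P_n^k:\mathbb P(\Pi=\pi)>\eta\}$$
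is closed for every $\eta\ge0$. Apply Theorem 3.2 to $\mathcal F_\eta$ and integrate over $\eta$. This gives
$$\mathbb E[\varphi(N_L)\mathbf 1\{K=k\}]\le\mathbb E[\varphi(N_A)\mathbf 1\{K=k\}].$$

**(d) implies (c).** Given $K=k$, apply (d) to $x\mapsto\varphi(x+n-k)$. Use (1), which is an equality for $L$, and average over $k$.

**(c) implies (b).** Take $\varphi(x)=x$.

**(b) implies (a).** Suppose that (2) fails for some $a>b\ge1$ and $\mathbf r$. Fix a partition of $[n-1]$ with sizes $(a,b,\mathbf r)$. After finding this partition, $L$ tries the chosen clusters of sizes $a$ and $b$ at positions $i<i'$. Exchange these two positions, for this history only. The resulting algorithm is correct, and its mean cost differs from that of $L$ by
$$(i'-i)\{p(a+1,b,\mathbf r)-p(a,b+1,\mathbf r)\}<0.$$
This contradicts (b). ∎

### A.4. Proofs of Corollaries 3.3 and 3.4

For independent labels with probabilities $(q_i)$, we have $p(n_1,\dots,n_k)=\sum\prod_lq_{i_l}^{n_l}$, where the sum is over distinct labels $i_1,\dots,i_k$. Condition (2) is then a case of Muirhead's classical inequality. Explicitly, fix the labels of the clusters in $\mathbf r$. Each unordered pair $\{i,j\}$ of other labels contributes to the difference in (2) a nonnegative multiple of
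$$(q_iq_j)^b(q_i-q_j)(q_i^{a-b}-q_j^{a-b})\ge0.$$
Averaging covers random $(q_i)$. The Gibbs case follows from the results quoted in Section 2.3. For the converse, Theorem 3.1 with $n=2s$ gives $p(s+1,s-1)\ge p(s,s)$, that is, $W_{s+1}W_{s-1}\ge W_s^2$. This proves Corollary 3.3.

The first three criteria in Corollary 3.4 are instances of Theorem 3.1(c). The essential supremum is the limit of $(\mathbb EQ^r)^{1/r}$, and the variance statement follows from $r=2$. For (3), delete repeated queries from $A$. This does not increase its cost and ensures $Q_A\le\binom n2$. Then
$$\mathbb P(Q_L>w)\le\mathbb E(Q_L-w)^+\le\mathbb E(Q_A-w)^+\le\binom n2\mathbb P(Q_A>w).\qquad∎$$

### A.5. Proof of Theorem 4.1

Assume that $A$ is deterministic, and order clusters of equal size at random. Fix $i<j$ and put $a=n_i$, $b=n_j$. Condition on all other clusters. The union $S$ of the two clusters is then fixed, and its split is uniform among those with sizes $a$ and $b$.

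Let $R$ be the number of negative answers with both endpoints in $S$. We have $R\ge1$, since otherwise merging the two clusters would leave all answers unchanged. We show that $\mathbb ER\ge b-\sqrt b$.

If $a>b$, encode the split by the indicator $y$ of its smaller side, and put $m=a+b$. If $a=b$, use the side not containing $\min S$, and put $m=2b-1$. In both cases the splits correspond to all binary vectors of weight $b$ in $m$ free coordinates.

Runs on two different splits separate at a query inside $S$. For each split, multiply $y_l-y_{l'}$ over its negative queries $\{l,l'\}\subseteq S$. The product has degree at most $R$, is nonzero at that split, and vanishes at all $\prec_A$-earlier splits. These functions are therefore linearly independent.

For $h<b$, the polynomials of degree at most $h$ on vectors of weight $b$ are spanned by the $\binom mh$ squarefree monomials of degree exactly $h$. This follows from the identity
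$$\sum_{D'\supseteq D,\ |D'|=h}y^{D'}=\binom{b-|D|}{h-|D|}y^D\qquad(|D|\le h).$$
So at most $\binom mh$ splits have $R\le h$, and
$$\mathbb ER\ge\sum_{h=0}^{b-1}\mathbb P(R>h)\ge b-\binom mb^{-1}\sum_{h=0}^{b-1}\binom mh.$$
The subtracted term equals $\delta(a,b)$ if $a>b$, and $4^b/\{2\binom{2b}b\}$ if $a=b$. Both are at most $\sqrt b$ by (12) below. Summing over pairs of clusters and using (1) proves (4).

Now compare (4) with Proposition 3.5. The factor four follows from
$$b+\sqrt b\le4\max\{1,b-\sqrt b\},$$
which is immediate for $b\le2$ and follows from $3\sqrt b\ge5$ for $b\ge3$. The two bounds differ by at most $2\sqrt{n_j}$ for each pair $i<j$. Finally, by the Cauchy–Schwarz inequality and $c(a,b)\ge b$,
$$2\sum_j(j-1)\sqrt{n_j}\le2\Big\{\binom k2\sum_j(j-1)n_j\Big\}^{1/2}\le k\sqrt{2\,\mathbb EQ_L}.\qquad∎$$

## B. Details on the Mean Cost

We prove Proposition 3.5. Given the cluster sizes, the relative order of the elements of two clusters is a uniformly random binary word. By (5), it suffices to compute the mean of $d$ over words with $a$ zeros and $b$ ones, where $a\ge b$.

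Let $T(a,b)$ be the sum of $d$ over these words, with $T(a,0)=0$. Put $m=a+b$ and $\beta(m,b)=\sum_{h<b}\binom mh$. We claim that, for $a\ge1$,
$$T(a,b)=b\binom mb+\beta(m,b)-\tfrac12\mathbf 1\{a=b\}\binom mb. \tag{11}$$
This holds for $b=0$, and we proceed by induction on $m$.

Suppose $a>b\ge1$. A final one is never on the leading side. A final zero fails to be on the leading side only if the preceding word is tied and begins with a one. Hence
$$T(a,b)=T(a,b-1)+\binom{m-1}{b-1}+T(a-1,b)+\tfrac12\mathbf 1\{a-1=b\}\binom{m-1}b.$$
Pascal's rule and $\beta(m,b)=\beta(m-1,b)+\beta(m-1,b-1)$ now give (11).

If $a=b$, the final letter always joins the strictly smaller side. Thus
$$T(b,b)=2T(b,b-1)+\binom mb=b\binom mb+2\beta(m-1,b-1).$$
Since $2\beta(m-1,b-1)=\beta(m,b)-\frac12\binom mb$, this is again (11). Dividing by $\binom mb$ gives $c(a,b)$.

For the bounds, note that $\binom mh/\binom mb=\prod_{l=h+1}^b l/(m-l+1)$ decreases in $m$. With the standard inequality $\binom{2b}b\ge4^b/(2\sqrt b)$, this yields
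$$\delta(a,b)\le\delta(b,b)=\frac{4^b}{2\binom{2b}b}-\frac12\le\sqrt b-\frac12. \tag{12}$$
Also $\delta(a,b)\ge0$ and $\delta(b,b)\ge b/(b+1)\ge\frac12$. Therefore $b\le c(a,b)\le b+\sqrt b-\frac12$. ∎
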